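# Tuning-Free Recovery of Nonnegative Compressible Signals under Gross Errors with Optimal Noise Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative least absolute deviation (NNLAD) recovers non-negative, approximately $S$-sparse signals in $\mathbb R^N$ from $M=O(S\log(N/S))$ expander measurements without tuning. The guarantee of Petersen, Bah and Jung depends on the whole $\ell_1$-norm of the noise, so a single gross error makes it void. We construct sparse non-negative matrices with unit column sums for which the $K$ largest noise entries drop out of the bound, for every $K$ up to a constant fraction of $M$. The remaining noise is amplified by a factor that depends on $\mathcal L=\ln S/\ln(M/K)$. For NNLAD the best possible factor is of order $2^{(1\pm\epsilon)\mathcal L}$. Over all normalized matrices and all decoders it is of order $1+\mathcal L$, and we attain this order in polynomial time. In particular, NNLAD corrects of the order of $M/S^a$ adversarial errors with dimension-free constants for every fixed $a>0$. Lastly, for real matrices and any fixed error fraction below $0.239$, we determine the exact exponent of the optimal NNLAD amplification in terms of stable laws.

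## 1 Introduction

Convex decoders for sparse recovery usually need an estimate of the noise level or of the size of the signal. For non-negative signals, the sign constraint can replace this information. Kueng and Jung [KJ18] proved this for non-negative least squares. Petersen, Bah and Jung [PBJ20, Theorem 3.4] extended it to residuals measured in any norm. Their main example is

$$x^\#\in\operatorname*{argmin}_{z\ge0}\|Az-y\|_1. \tag{NNLAD}$$

Let $\sigma_S(x)$ be the $\ell_1$-distance from $x$ to the $S$-sparse vectors. If $A$ is the random walk matrix of a $(2S,D,\theta)$-lossless expander with $\theta<1/6$, then [PBJ20, Corollary 3.6] gives

$$\|x-x^\#\|_1\le 2\frac{1-2\theta}{1-6\theta}\,\sigma_S(x)+2\frac{3-2\theta}{1-6\theta}\,\|y-Ax\|_1\quad\text{for all }x\ge0\text{ and all }y. \tag{1}$$

One motivation for NNLAD is peaky noise, such as a few contaminated samples in a pooled test. For such noise one wants $\sigma_K(y-Ax)$ in place of $\|y-Ax\|_1$, so that $K$ measurements may be arbitrarily wrong. This requires more than $2K$ non-zero entries in every column. A lossless expander has only $D=O(M/S)$, so other matrices are needed.

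### 1.1 Our Contribution

We prove (1) with $\sigma_K(y-Ax)$ for random walk matrices of weighted bipartite graphs whose edge weights occupy several scales. The number of measurements is $O(S\ln(\mathrm eN/S)+K)$, and each column has $O(\ln(\mathrm eN/S)+K)$ non-zero entries.

We determine the best factor in front of $\sigma_K(y-Ax)$, both for NNLAD and for arbitrary decoders. The lower bounds hold for every normalized matrix. The optimum over all decoders is reached by a polynomial-time trust region method that needs no information on the signal or the noise.

We also show that the general guarantee [PBJ20, Theorem 3.4] can be made resistant to gross errors without changing its stability term.

### 1.2 Relations to Other Works

Error correction by NNLAD was observed numerically in [PBJ20] and in [PBJ20b, Section 3.3], which also notes the obstruction from the column weight. Zarucha and Jung [ZJ24] characterize robust recovery by the non-negative least residual, with bounds in a norm of the entire noise.

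For Gaussian matrices, $\ell_1$-regression corrects any fraction of adversarial errors below $\beta_0\approx0.239$. This is due to Dwork, McSherry and Talwar [DMT07]. Karmalkar and Price [KP19] proved the sparse version, using a decoder tuned to $\|x\|_1$. With normalized columns, these matrices amplify $\ell_1$-noise by a factor of order $\sqrt S$. We know of no earlier determination of the trade-off between $K$ and this factor.

Several of our tools are classical.

- The margin inequality (7) is standard; see [DMT07, KP19].
- We count collisions as in Berinde et al. [BGIKS08] and split vectors into blocks as in [FR13, Chapter 6].
- Trimmed residuals go back to Rousseeuw [R84].
- The iterated blocking in Subsection 5.3 is in the spirit of James [J64].
- Lemma 5.5 applies Pisier's proof [P83] of the Johnson–Schechtman embedding theorem [JS82] to a different functional. Friedland and Guédon [FG11] connected such embeddings with sparsity.
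- Aldous' theorem on subspaces of $L^1$ [A81] suggested that stable laws should be extremal.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$ and always assume $S\in[N]$. The all-ones vector is $\mathbf 1$, and the $i$-th unit vector is $\mathbf 1_i$. The noise is $e=y-Ax$. The letter $C$ without an index denotes absolute constants.

A matrix is *normalized* if all its columns have $\ell_1$-norm at most one. It is *stochastic* if it is non-negative and all its columns sum to one. Some normalization is needed, because rescaling $A$ rescales the noise term. In pooled testing, ours says that no more than a whole specimen is used.

For $u\in\mathbb R^M$ and $\xi\ge0$, define the *margin* and the *clipped norm*

$$\psi_K(u)=\min_{\#E\le K}\big(\|u_{E^c}\|_1-\|u_E\|_1\big)=2\sigma_K(u)-\|u\|_1,\qquad \Phi_\xi(u)=\sum_i\min\{|u_i|,\xi\}.$$

The functions $\sigma_K,\psi_K,\Phi_\xi$ are $1$-Lipschitz for the $\ell_1$-norm. The function $\Phi_\xi$ is subadditive, and $\sigma_{K+K'}(u+u')\le\sigma_K(u)+\sigma_{K'}(u')$. Moreover,

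$$\sigma_K(u)=\max_{\xi\ge0}\big(\Phi_\xi(u)-K\xi\big), \tag{2}$$

and the maximum is attained at the $K$-th largest modulus of $u$. For $\xi>0$,

$$\Phi_\xi(u)\le K\xi\quad\Longrightarrow\quad\sigma_K(u)\le\Phi_\xi(u), \tag{3}$$

since at most $K$ entries then exceed $\xi$ in modulus.

## 3 Main Results

**Definition 3.1.** A matrix $A\in\mathbb R^{M\times N}$ and a decoder $\mathcal D$ have an *$(S,K)$-guarantee with stability $\chi$ and amplification $\tau$* if

$$\|x-\mathcal D(y)\|_1\le\chi\,\sigma_S(x)+\tau\,\sigma_K(y-Ax)\quad\text{for all }x\ge0,\ y\in\mathbb R^M.$$

For $1\le K<M$ we put $\mathcal L=\ln S/\ln(M/K)$.

Our statements about decoders defined by minimization hold for every choice of minimizers. Any guarantee forces more than $2K$ non-zero entries in each column. Otherwise some $y$ would differ from both $0$ and that column in at most $K$ places. In particular, $M>2K$.

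**Theorem 3.2 (NNLAD Recovery Guarantee under Gross Errors).** For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ with the following property. Let $K\ge1$ and

$$M\ge C_\epsilon\big(S\ln(\mathrm eN/S)+K\big). \tag{4}$$

There is a random stochastic matrix $A\in\mathbb R^{M\times N}$ with at most $C_\epsilon(\ln(\mathrm eN/S)+K)$ non-zero entries per column such that, with probability at least $1-(S/(\mathrm eN))^{10}$, every NNLAD minimizer obeys

$$\|x-x^\#\|_1\le(2+\epsilon)\,\sigma_S(x)+\frac C\epsilon\,2^{(1+\epsilon)\mathcal L}\,\sigma_K(y-Ax)\quad\text{for all }x\ge0\text{ and all }y.$$

*Proof.* See Subsection 5.1. ∎

For $K=1$ we have $\mathcal L\le1$. Thus, up to constants, this already gives the bound (1) with the same sampling rate and column sparsity. A different decoder makes the dependence on $\mathcal L$ linear.

**Theorem 3.3 (Optimal Recovery Guarantee).** Under (4) there is a random stochastic matrix, with the same bounds on sparsity and probability, for which the following holds.

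a) The decoder $\operatorname{argmin}_{z\ge0}\sigma_K(Az-y)$ has an $(S,K)$-guarantee with stability $2+\epsilon$ and amplification $C(1+\mathcal L)$.

b) Algorithm 4.2 with $k\ge1$ iterations uses $k\cdot\operatorname{poly}(N,M,1/\epsilon)$ arithmetic operations. For all $x\ge0$ and all $y$, its output obeys

$$\|x-\hat x\|_1\le(2+\epsilon)\,\sigma_S(x)+C(1+\mathcal L)\big(\sigma_K(y-Ax)+2^{-k}\sigma_K(y)\big).$$

*Proof.* See Subsection 5.2. ∎

Both dependences on $\mathcal L$ are sharp, even among dense matrices with entries of either sign.

**Theorem 3.4 (Lower Bounds).** Suppose a normalized matrix and a decoder have an $(S,K)$-guarantee with $K\ge1$ and amplification $\tau$.

a) We have $\tau\ge(1+\mathcal L)/8$.

b) If the decoder is NNLAD and $M/K$ exceeds a constant depending only on $\epsilon\in(0,1]$, then $\tau\ge\frac12\,2^{(1-\epsilon)\mathcal L}$.

*Proof.* See Subsection 5.3. ∎

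**Corollary 3.5 (Dimension-Free Constants).** Let $a>0$, $M\ge CS\ln(\mathrm eN/S)$ and $1\le K\le M/(CS^a)$. Then NNLAD with a suitable stochastic matrix has an $(S,K)$-guarantee with stability $3$ and amplification $C4^{1/a}$. Conversely, amplification $\tau$ for any normalized matrix and any decoder implies $K\le M/S^{1/(8\tau)}$.

*Proof.* For the first claim, apply Theorem 3.2 with $\epsilon=1$ and note that $\mathcal L\le1/a$. For the second, Theorem 3.4 a) gives $\mathcal L\le8\tau$. ∎

When $K/M$ is fixed, the best amplification of NNLAD is a power of $S$. Its exponent can be identified exactly.

**Definition 3.6.** For $p\in(1,2]$, let $Y_p$ be the symmetric stable variable with characteristic function $\exp(-|t|^p)$. For $\beta\in(0,1)$, choose $t$ with $\mathbb P(|Y_p|>t)=\beta$ and put

$$\Lambda_p(\beta)=\frac{\mathbb E\big[|Y_p|\,;\,|Y_p|>t\big]}{\mathbb E|Y_p|}.$$

The Gaussian threshold $\beta_0\approx0.239$ is the solution of $\Lambda_2(\beta_0)=1/2$.

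**Theorem 3.7 (Exact Exponent for NNLAD).** Let $p\in(1,2)$, $\beta\in(0,1)$ and $\epsilon\in(0,1]$.

a) Suppose $\Lambda_p(\beta)<1/2$, $1\le K\le\beta M$ and $M\ge C_{p,\beta,\epsilon}S\ln(\mathrm eN/S)$. Then some normalized real matrix gives NNLAD an $(S,K)$-guarantee with stability $2+\epsilon$ and amplification $C_{p,\beta,\epsilon}S^{1-1/p}$.

b) Suppose $\Lambda_p(\beta)>1/2$ and $K\ge\beta M$. Then every $(S,K)$-guarantee for NNLAD with a normalized matrix has $\tau\ge c_{p,\beta}S^{1-1/p}$, where $c_{p,\beta}>0$.

c) For $\beta<\beta_0$, exactly one $p(\beta)\in(1,2)$ solves $\Lambda_{p(\beta)}(\beta)=1/2$. If $S\to\infty$, $K/M\to\beta$ and $M/(S\ln(\mathrm eN/S))\to\infty$, then the least amplification of NNLAD over all normalized real matrices is

$$S^{\,1-1/p(\beta)+o(1)}.$$

*Proof.* See Subsection 5.4. ∎

The last result applies to the matrices of [PBJ20, Theorem 3.4]. That theorem derives a bound of the form (5) from the robust null space property and the $M^+$ criterion.

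**Theorem 3.8 (Transfer of Recovery Guarantees).** Let $A_0\in\mathbb R^{M_0\times N}$ and let $\|\cdot\|$ be a norm on $\mathbb R^{M_0}$. Suppose that, for all $x\ge0$ and all $y$, every minimizer $z^\#$ of $\|A_0z-y\|$ over $z\ge0$ obeys

$$\|x-z^\#\|_q\le C_1\sigma_S(x)+C_2\|y-A_0x\|. \tag{5}$$

If $G\in\mathbb R^{M\times M_0}$ satisfies $\|u\|\le C_3\psi_K(Gu)$ for all $u$, then NNLAD with $A=GA_0$ obeys

$$\|x-x^\#\|_q\le C_1\sigma_S(x)+2C_2C_3\,\sigma_K(y-Ax).$$

For $K\ge1$, such a matrix $G$ exists in the following cases.

a) The norm is $\|\cdot\|_1$ and $M\ge C_\epsilon(M_0+K)$. Then $G$ can be stochastic, with $C_3=C\epsilon^{-1}M_0^{(1+\epsilon)/\log_2(M/K)}$.

b) The norm is $\|\cdot\|_p$ with $1<p<2$, and $\Lambda_p(\beta)<1/2$, $K\le\beta M$, $M\ge C_{p,\beta}M_0$. Then we can take $\|G\|_{p\to1}\le1$ and $C_3=6/(1-2\Lambda_p(\beta))$.

*Proof.* See Subsection 5.4. ∎

### On the Size of the Amplification

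Table 1 compares the guarantees for normalized matrices.

| Matrix and decoder | Gross errors | Amplification |
|---|---|---|
| Lossless expander, NNLAD [PBJ20] | none proved, $O(M/S)$ at best | $O(1)$ |
| Gaussian, tuned $\ell_1$-regression [KP19] | $\beta M$ with $\beta<\beta_0$ | $\Theta(\sqrt S)$ |
| Corollary 3.5, NNLAD | $M/(CS^a)$ for any $a>0$ | $O_a(1)$ |
| Theorem 3.7, NNLAD | $\beta M$ with $\beta<\beta_0$ | $S^{1-1/p(\beta)+o(1)}$ |
| Theorem 3.3, trust region decoder | $M/C$ | $\Theta(\log S)$ |

*Table 1: Number of corrected errors against noise amplification.*

The constant $C_\epsilon$ in our proofs is doubly exponential in $1/\epsilon$, so we make no claim for small dimensions. The matrices in Theorem 3.7 a) have entries of both signs. For stochastic matrices, our NNLAD exponents match only asymptotically as $K/M\to0$.

## 4 Multiscale Matrices and a Trust Region Decoder

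Each column of our matrix mixes several degrees. Small degrees prevent cancellation between many signal entries. Large degrees protect a few large signal entries against gross errors.

Fix parameters $b\in[1,4]$, $\theta\in(0,1/8]$ and $\zeta\in(0,1]$. Let $C_0\ge1$ be the absolute constant from Lemma 5.1. Put $\delta=(4\mathrm e^2)^{-2/\theta}$. Let $Q$ be the least positive integer for which $\eta=1/(1+\ln Q)$ satisfies $20C_0\eta\le\zeta\sqrt\delta$. Set

$$D=\left\lceil\max\left\{\frac2\theta\ln\frac{\mathrm eN}S,\ \frac{2K}S\right\}\right\rceil,\qquad P=\left\lfloor\frac{\delta M}{4K}\right\rfloor,\qquad m=4KP.$$

We take the constant in (4) large enough, in terms of $\theta$ and $\zeta$, that

$$P\ge Q,\qquad \delta M/2\le m\le\delta M,\qquad SQD\le m/2. \tag{6}$$

Let $L\ge0$ be the least integer with $P^LD\ge2K$. Since $SD\ge2K$, we have $L\le1+\ln S/\ln P$. Define

$$D_\ell=P^\ell D,\quad c_\ell=b^\ell\quad(0\le\ell<L),\qquad D_L=\max\{D,2K\},\quad c_L=2b^L.$$

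Then $D_0=D$, $D_\ell\le D_{\ell+1}\le PD_\ell$ and $D_{\ell+i}\ge P^{i-1}D_\ell$. Finally, let

$$U(t)=\int_0^{\min\{t,Q\}}\frac{\eta\,ds}{\max\{s,1\}},\qquad W(t)=\sum_{\ell=0}^Lc_\ell\,U(t/D_\ell),\qquad w_j=W(j)-W(j-1).$$

The function $U$ is concave and $U(Q)=1$. Hence the weights $w_j$ are non-increasing, equal for $j\le D$, and zero for $j>J:=QD_L$. They sum to $Z:=\sum_\ell c_\ell$.

**Definition 4.1.** Assign to each *edge* $(n,j)\in[N]\times[J]$ an independent uniform row $h(n,j)\in[M]$. The *multiscale matrix* $A$ has $n$-th column $Z^{-1}\sum_{j=1}^Jw_j\mathbf 1_{h(n,j)}$.

This matrix is stochastic and has at most $J$ non-zero entries per column.

For Theorem 3.3, put $\alpha=\epsilon/3456$. Use $b=1$, $\zeta=\alpha$ and $\theta=\alpha/(4C_0)$, and build the matrix with $11K$ in place of $K$. The clipped residual is not convex, but on a small $\ell_1$-ball it is close to a sum of functions of single coordinates. The decoder uses this.

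**Algorithm 4.2 (Trust Region Decoder).** The input is $y$ and a number $k$ of iterations. If $\sigma_K(y)=0$, return $0$. Otherwise start with $z=0$ and $\Delta=Z\sigma_K(y)/\alpha$, and repeat the following steps $k$ times.

1. Put $\xi=\alpha\Delta/K$, $\lambda=C_0\eta\Delta/m$, $g=\alpha\Delta/(NZ)$ and $\varphi(t)=\min\{|t|,\xi\}$. Let $[\,\cdot\,]_g$ denote rounding towards zero to a multiple of $g$.
2. For $v\in(g\mathbb Z)^N$ define
$$\nu(v)=\sum_n\Big[v_n\sum_{j:\,|v_n|w_j\le\lambda}w_j\Big]_g,\qquad \rho=Z(y-Az)-\frac{\nu(v)}M\mathbf 1,$$
$$F(v)=\Phi_\xi(\rho)+\sum_{(n,j):\,|v_n|w_j>\lambda}\Big(\varphi(\rho_{h(n,j)}-v_nw_j)-\varphi(\rho_{h(n,j)})\Big).$$
3. Minimize $F(v)$ subject to $\|v\|_1\le\Delta$ and $z+v\ge0$. Replace $z$ by $z+v$ and $\Delta$ by $\Delta/2$.

Among all iterates, including the initial one, return an iterate $\hat x$ that minimizes $\sigma_{9K}(y-A\hat x)$.

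Step 3 takes polynomial time. There are $O(NZ^2/\alpha)$ possible values of $\nu(v)$. Once this value is fixed, $\rho$ is fixed, and $F$ is a constant plus a sum of functions of the individual $v_n$. Dynamic programming over $n$ then finds the exact minimum. Its state consists of the partial sums of $\|v\|_1$ and $\nu(v)$, which take $O(NZ/\alpha)$ and $O(NZ^2/\alpha)$ values. Here $Z=L+2=O(1+\ln S)$ and $J\le M$.

## 5 Appendix

### 5.1 Proof of the NNLAD Recovery Guarantee

Let $u=A(x^\#-x)$, and let $E$ index the $K$ largest moduli of $e$. Minimality gives

$$\|e\|_1\ge\|u-e\|_1\ge\|e_E\|_1-\|u_E\|_1+\|u_{E^c}\|_1-\|e_{E^c}\|_1.$$

Therefore, for every matrix $A$,

$$\psi_K\big(A(x^\#-x)\big)\le2\sigma_K(e). \tag{7}$$

We have to bound this margin from below. For integers $d\ge0$, put

$$\omega_d^2=\sum_{j>d}w_j^2,\qquad \pi(d)=\eta\big(1+(b-1)W(d)\big).$$

**Lemma 5.1 (Weights).** There is an absolute constant $C_0\ge1$ such that the following holds whenever $\eta\le1/8$ and $P\ge Q$.

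a) $W(t)\ge bW(t/P)+U(t/D)$ for $0\le t\le PD_L$.

b) $(d+1)w_{d+1}\le C_0\pi(d)$ and $\omega_d^2\le C_0\pi(d)w_{d+1}$ for all $d\ge0$. Also, $\omega_0^2\le C_0\eta^2/D$.

c) If $b=1$ and $t>0$, the weights that lie in $(t,P^2t]$ sum to at most $C_0$.

*Proof.* a) For $\ell<L$ we have $U(t/(PD_\ell))\le U(t/D_{\ell+1})$. For $s=t/D_L\le P$, concavity and $U(P)=1$ give $U(s/P)=\eta s/P\le\eta U(s)$. Since $2b\eta\le1$,

$$bW(t/P)\le\sum_{\ell=1}^Lb^\ell U(t/D_\ell)+b^LU(t/D_L)=W(t)-U(t/D).$$

b) We may assume $d<J$. Let $\ell=\ell(d)$ be the least index with $d<QD_\ell$, and put $s=\max\{d,D_\ell\}\le PD_\ell$. The summands of $W$ below level $\ell$ are constant on $[d,\infty)$. The summand at level $\ell+i$ has derivative at most $2b^{\ell+i}\eta/\max\{t,D_{\ell+i}\}$. Also,

$$\max\{d,D_{\ell+i}\}\ge sP^{\max\{i-2,0\}},\qquad\int_d^\infty\frac{dt}{\max\{t,D_{\ell+i}\}^2}\le\frac2{\max\{d,D_{\ell+i}\}}.$$

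Sum over $i$, using Jensen's and Minkowski's inequalities for $\omega_d$. The resulting geometric series converge uniformly, because $b\le4$ and $P\ge64$. Together with the contribution of level $\ell$ alone, this gives

$$\frac{\eta b^\ell}{2s}\le w_{d+1}\le\frac{C\eta b^\ell}s,\qquad\omega_d^2\le\frac{C\eta^2b^{2\ell}}s.$$

The first two claims follow from $d+1\le2s$ and

$$b^\ell=1+(b-1)\sum_{i<\ell}b^i\le1+(b-1)W(d).$$

For the third, note that $d=0$ gives $\ell=0$ and $s=D$.

c) Let $j_0$ and $j_1$ be the first and last indices in question, and put $\ell=\ell(j_0-1)$. The preceding estimates give

$$\frac{\eta}{2PD_\ell}\le w_{j_0}\le P^2w_{j_1}\le \frac{C\eta P^2}{j_1}.$$

Thus $j_1\le CP^3D_\ell$. Since $U(t)\le\min\{1,t\}$,

$$W(j_1)-W(j_0-1)\le2\sum_{i\ge0}\min\{1,CP^{4-i}\},$$

which is bounded by an absolute constant. ∎

Put $r_{n,d}=\sum_{d<j\le J}w_j(\mathbf 1_{h(n,j)}-\mathbf 1/M)$ and $s_1=\min\{N,\lfloor M/D\rfloor\}$. By (6), $s_1\ge S$.

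**Lemma 5.2 (Random Graph).** With probability at least $1-3\mathrm e^{-D}\ge1-(S/(\mathrm eN))^{10}$, both of the following hold.

a) If $d_n\in\{0\}\cup\{D,\dots,J\}$ and $t=\sum_nd_n\le m$, then the edges $(n,j)$ with $j\le d_n$ hit at least $(1-\theta)t$ rows.

b) If $\#T\le s_1$ and the integers $d_n\ge0$ satisfy $\sum_{n\in T}d_n\le M$, then for all $v$,

$$\Big\|\sum_{n\in T}v_nr_{n,d_n}\Big\|_1\le5\sqrt M\Big(\sum_{n\in T}v_n^2\omega_{d_n}^2\Big)^{1/2}.$$

*Proof.* a) Fix $t$ with $D\le t\le m$. The support of $(d_n)$ has at most $t/D$ elements. By $SD\le M$ and the definition of $D$, the number of possible supports is at most

$$\big(\mathrm e\max\{1,ND/t\}\big)^{t/D}\le\Big(\frac{\mathrm eN}S\cdot\frac Mt\Big)^{t/D}\le\mathrm e^t(M/t)^{\theta t/2}.$$

Each support carries at most $2^t$ sequences. For a fixed sequence, expose the edges one at a time. More than $\theta t$ of them land in occupied rows with probability at most $2^t(t/M)^{\theta t}$. The total failure probability is therefore at most

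$$\sum_{t\ge D}(4\mathrm e\,\delta^{\theta/2})^t=\sum_{t\ge D}\mathrm e^{-t}\le2\mathrm e^{-D}.$$

b) By padding with zeros, it suffices to treat $\#T=s_1$. Fix $T$, $(d_n)$ and $f\in\{\pm1\}^M$. Let $X_n=\langle f,r_{n,d_n}\rangle/\omega_{d_n}$, with $0/0=0$. These variables are independent. Hoeffding's lemma gives $\mathbb E\,\mathrm e^{tX_n}\le\mathrm e^{t^2/2}$, and hence $\mathbb E\,\mathrm e^{X_n^2/4}\le\sqrt2$. Thus

$$\mathbb P\Big(\sum_{n\in T}X_n^2>25M\Big)\le2^{M/2}\mathrm e^{-25M/4}.$$

There are at most $(\mathrm eN/S)^{s_1}\le\mathrm e^M$ sets $T$, at most $4^M$ sequences $(d_n)$, and $2^M$ vectors $f$. The union bound leaves a failure probability below $\mathrm e^{-M}\le\mathrm e^{-D}$. Now apply the Cauchy–Schwarz inequality and maximize over $f$. ∎

From now on we assume both properties. Given $v\in\mathbb R^N$, call $|v_n|w_j$ the *magnitude* of the edge $(n,j)$. Let $a_1\ge a_2\ge\dots$ be the magnitudes, padded with zeros, and put

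$$H(t)=a_1+\dots+a_t=\max\Big\{\sum_n|v_n|W(d_n):d_n\in\mathbb N_0,\ \sum_nd_n\le t\Big\}.$$

**Lemma 5.3 (Decomposition).** Let $\Delta>0$ satisfy $\Delta\ge\|v\|_1+(b-1)H(m)$, and put $\lambda=C_0\eta\Delta/m$. Call an edge *heavy* if its magnitude exceeds $\lambda$, and *light* otherwise. Define

$$u=\sum_{\text{heavy}}v_nw_j\mathbf 1_{h(n,j)},\qquad\mu=\sum_{\text{light}}v_nw_j.$$

a) There are fewer than $m$ heavy edges, and $ZAv=u+\frac\mu M\mathbf 1+r$ with $\|r\|_1+m\lambda\le\zeta\Delta$.

b) In each row hit by heavy edges, call one heavy edge of largest magnitude *leading*. For $\xi\ge0$, let $\Sigma_\xi=\sum_{\text{heavy}}\min\{|v_n|w_j,\xi\}$. The non-leading edges contribute at most $\theta\Sigma_\xi$ to this sum.

*Proof.* a) Choose $d'_n$ with $\sum_nd'_n=m$ such that the numbers $|v_n|w_j$ with $j\le d'_n$ are $a_1,\dots,a_m$. By Lemma 5.1 b),

$$ma_m\le\sum_{n:\,d'_n\ge1}|v_n|d'_nw_{d'_n}\le C_0\sum_n|v_n|\pi(d'_n)\le C_0\eta\Delta.$$

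Hence $a_m\le\lambda$, and there are fewer than $m$ heavy edges. Those in column $n$ form an initial segment of length $d_n\le d'_n$, with $d_n=0$ or $d_n\ge D$. We have $r=\sum_nv_nr_{n,d_n}$. Since $|v_n|w_{d_n+1}\le\lambda$, Lemma 5.1 b) gives

$$\sum_nv_n^2\omega_{d_n}^2\le C_0\lambda\sum_n|v_n|\pi(d_n)\le\frac{(C_0\eta\Delta)^2}m.$$

Sort the indices by decreasing $|v_n|$ and split them into blocks $T_0,T_1,\dots$ of size $s_1$, the last possibly smaller. All indices with $d_n>0$ lie in $T_0$. Also, $\sum_{i\ge1}\|v_{T_i}\|_2\le\|v\|_1/\sqrt{s_1}$. If there is more than one block, then $M/s_1\le2D$. Applying Lemma 5.2 b) to each block yields

$$\|r\|_1+m\lambda\le5\sqrt{M/m}\,C_0\eta\Delta+5\sqrt{2D}\,\omega_0\|v\|_1+C_0\eta\Delta\le\frac{20C_0\eta}{\sqrt\delta}\Delta\le\zeta\Delta.$$

b) For every $s\ge0$, Lemma 5.2 a) applies to the heavy edges of magnitude greater than $s$. The number of rows they hit equals the number of leading edges among them. So at most a fraction $\theta$ of them is non-leading. Integrate over $s\in[0,\xi]$. ∎

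**Proposition 5.4.** Let $\epsilon\in(0,1]$, $x,z\ge0$ and $v=z-x$.

a) If $b=1$ and $\zeta\le\epsilon/16$, then $\|v\|_1\le(2+\epsilon)\sigma_S(x)+8Z\sigma_K(Av)$.

b) If $b=2^{1+\epsilon/2}$, $\theta=\epsilon/64$ and $\zeta=\epsilon^2/216$, then $\|v\|_1\le(2+\epsilon)\sigma_S(x)+\frac{36}\epsilon Z\max\{\psi_K(Av),0\}$.

*Proof.* Assume $v\ne0$. Apply Lemma 5.3 with $\Delta=\|v\|_1+(b-1)H(m)$. Put $H'=H(m)-H(2K)$ and $\xi=a_{2K}$. Then $\Sigma_\xi\ge2K\xi+H'-m\lambda$. Subadditivity and Lemma 5.3 b) give $\Phi_\xi(u)\ge(1-2\theta)\Sigma_\xi$. By (2),

$$\sigma_K(u)\ge(1-2\theta)H'-m\lambda.$$

Both $K$ and the size of the support of $u$ are at most $\delta M$. Treating the rows inside and outside this support separately gives

$$\sigma_K\Big(u+\frac\mu M\mathbf 1\Big)\ge\sigma_K(u)+(1-3\delta)|\mu|.$$

Consequently,

$$Z\sigma_K(Av)\ge(1-2\theta)H'+\tfrac34|\mu|-\zeta\Delta,\qquad Z\|Av\|_1\le H(m)+|\mu|+\zeta\Delta. \tag{8}$$

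Let $T$ index the $S$ largest entries of $x$. Let $(d_n)$ attain $H(2K)$. Put $d''_n=\max\{Pd_n,QD\}$ for $n\in T$ and $d''_n=Pd_n$ otherwise. By (6), $\sum_nd''_n\le m$ and $d''_n\le PD_L$. Lemma 5.1 a) gives

$$H(m)-bH(2K)\ge\sum_n|v_n|U(d''_n/D)\ge\max\big\{\|v_T\|_1,\ H(2K)/Z\big\}. \tag{9}$$

The last step uses $U(Q)=1$ and $W(t)\le ZU(t/D)$.

The negative part of $v$ is at most $x$ in each coordinate, and $Z|\sum_nv_n|\le H(m)+|\mu|$. Hence

$$\|v\|_1=\sum_nv_n+2\|v_-\|_1\le\frac{H(m)+|\mu|}Z+2\|v_T\|_1+2\sigma_S(x). \tag{10}$$

a) By (9), $\|v_T\|_1\le H'$ and $H(m)\le2ZH'$. Thus (10) and (8) give

$$\|v\|_1\le4(H'+|\mu|)+2\sigma_S(x)\le\tfrac{16}3Z\sigma_K(Av)+\tfrac\epsilon3\|v\|_1+2\sigma_S(x).$$

Rearrange, using $2/(1-\epsilon/3)\le2+\epsilon\le3$.

b) By (9), $H'\ge(1-1/b)H(m)$. Also, $1-2/b\ge\epsilon/4$. Hence (8) gives

$$Z\psi_K(Av)\ge\Big(1-\frac2b-4\theta-9\zeta\Big)H(m)+\frac{|\mu|}2-3\zeta\|v\|_1\ge\frac\epsilon8\big(H(m)+|\mu|\big)-3\zeta\|v\|_1.$$

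By (9) and (10),

$$\|v\|_1\le3\big(H(m)+|\mu|\big)+2\sigma_S(x)\le\tfrac{24}\epsilon Z\psi_K(Av)+\tfrac\epsilon3\|v\|_1+2\sigma_S(x).$$

Rearrange as before. ∎

*Proof of Theorem 3.2.* Use the parameters of Proposition 5.4 b). Since $P\ge\delta M/(8K)$, a large enough $C_\epsilon$ ensures

$$\frac{1+\epsilon/2}{\ln P}\le\frac{1+\epsilon}{\ln(M/K)}.$$

Hence $Z\le3b^L\le12\cdot2^{(1+\epsilon)\mathcal L}$. Apply the proposition with $z=x^\#$ and insert (7). The bound on the column sparsity follows from $J=Q\max\{D,2K\}$. ∎

### 5.2 Proof of the Optimal Recovery Guarantee

*Proof of Theorem 3.3.* Use the matrix specified before Algorithm 4.2, so that $m=44KP$. For $C_\epsilon$ large enough, $Z=L+2\le3+2\mathcal L$. Proposition 5.4 a), applied with $\epsilon/2$, gives

$$\|z-x\|_1\le(2+\epsilon/2)\sigma_S(x)+8Z\sigma_{11K}\big(A(z-x)\big)\quad\text{for all }x,z\ge0. \tag{11}$$

A minimizer $z$ of $\sigma_K(Az-y)$ satisfies $\sigma_{2K}(A(z-x))\le2\sigma_K(e)$. This proves a). We prove b) in three steps.

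*Accuracy of $F$.* Let $v$ be a grid vector with $\|v\|_1\le\Delta$. Lemma 5.3 applies with the threshold $\lambda$ of the algorithm. Moreover,

$$\frac\xi\lambda=\frac{44\alpha P}{C_0\eta}\le PQ\le P^2.$$

By Lemma 5.1 c), the magnitudes in column $n$ that lie in $(\lambda,\xi]$ sum to at most $C_0|v_n|$. If $d\ge1$ magnitudes in this column exceed $\xi$, then Lemma 5.1 b) gives $d\xi\le|v_n|dw_d\le C_0|v_n|$. Thus $\Sigma_\xi\le2C_0\Delta$.

In each row, subadditivity of $\varphi$ shows that the contributions to $F(v)$ and $\Phi_\xi(\rho-u)$ differ by at most twice the sum of the clipped magnitudes of the non-leading edges. By Lemma 5.3 b), the total difference is at most $4\theta C_0\Delta=\alpha\Delta$. Also, $|\mu-\nu(v)|\le Ng\le\alpha\Delta$ and $\|r\|_1\le\alpha\Delta$. Therefore

$$\big|F(v)-\Phi_\xi\big(Z(y-A(z+v))\big)\big|\le3\alpha\Delta. \tag{12}$$

*One iteration.* Put $\Delta_*=\max\{Z\sigma_K(e)/\alpha,\ 12\sigma_S(x)\}$. Suppose that $\Delta\ge\Delta_*$ and $\Delta\ge\|z-x\|_1$. By (2), $\Phi_\xi(Ze)\le2\alpha\Delta$.

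The vector $v^*=[x-z]_g$ is feasible in Step 3, and $Z\|A(z+v^*-x)\|_1\le ZNg=\alpha\Delta$. Its clipped residual is thus at most $3\alpha\Delta$. By (12), the next iterate $z'$ satisfies

$$\Phi_\xi\big(Z(y-Az')\big)\le9\alpha\Delta=9K\xi,\qquad\text{and hence}\qquad\Phi_\xi\big(ZA(z'-x)\big)\le11K\xi.$$

Now (3) and (11) yield

$$Z\sigma_{9K}(y-Az')\le9\alpha\Delta,\qquad\|z'-x\|_1\le\frac\Delta4+88\alpha\Delta\le\frac\Delta2. \tag{13}$$

*The output.* We claim that

$$Z\sigma_{9K}(y-A\hat x)\le18Z\sigma_K(e)+216\alpha\,\sigma_S(x)+18\cdot2^{-k}Z\sigma_K(y). \tag{14}$$

If $\sigma_K(y)\le\sigma_K(e)$, the iterate $0$ already achieves this bound. Otherwise, apply (11) with $0$ as the signal and $x$ in place of $z$. This gives

$$\|x\|_1\le8Z\sigma_{2K}(Ax)\le16Z\sigma_K(y).$$

So the initial radius $\Delta_0$ is at least $\max\{\Delta_*,\|x\|_1\}$. By induction, (13) holds in every iteration whose radius is at least $\Delta_*$. The last such radius is at most $2\max\{\Delta_*,2^{-k}\Delta_0\}$, which proves (14).

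Finally, $\sigma_{11K}(A(\hat x-x))\le\sigma_{9K}(y-A\hat x)+\sigma_K(e)$. Insert (14) into (11) and use $8\cdot216\alpha=\epsilon/2$. ∎

### 5.3 Proof of the Lower Bounds

*Proof of Theorem 3.4.* Let $v=v_+-v_-$ be supported in $[S]$. The guarantee gives $\mathcal D(Av_+)=v_+$. Using it again with $x=v_-$ and $y=Av_+$ gives

$$\|v\|_1\le\tau\sigma_K(Av)\le\tau\|Av\|_1. \tag{15}$$

Suppose the decoder is NNLAD and $\#E\le K$. On input $Av_-+(Av)_E$ it must return $v_-$. Comparing residuals with the feasible point $v_+$ gives $\|(Av)_E\|_1\le\|(Av)_{E^c}\|_1$. Hence, for NNLAD,

$$\sigma_K(Av)\ge\tfrac12\|Av\|_1. \tag{16}$$

Now let $u\in\mathbb R^M$ and $0<s\le\sigma_K(u)$. Clip $u$ at its $K$-th largest modulus, and scale the result down to a vector $f$ with $\|f\|_1=s$. Then $\|u-f\|_1=\|u\|_1-s$. Also $\|f\|_\infty\le s/K$, so $\|f\|_2\le s/\sqrt K$.

Take $B$ such triples $(u_i,s_i,f_i)$. Averaging over signs shows that some choice satisfies $\|\sum_i\pm f_i\|_2^2\le\sum_i\|f_i\|_2^2$. With $R=M/K$, this choice gives

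$$\Big\|\sum_{i=1}^B\pm u_i\Big\|_1\le\sum_{i=1}^B\big(\|u_i\|_1-s_i\big)+\sqrt{RB}\,\max_is_i. \tag{17}$$

For $B^\ell\le S$, let $\gamma_\ell$ be the least number such that every subset of $[S]$ of size $B^\ell$ supports a sign vector $v$ with $\|Av\|_1\le\gamma_\ell B^\ell$. Normalization gives $\gamma_0\le1$, and (15) gives $\gamma_\ell\ge1/\tau$. To bound $\gamma_{\ell+1}$, split a set into $B$ equal parts and apply (17) to the images $u_i$ of their sign vectors.

a) Take $B=\lceil4R\rceil$ and $s_i=B^\ell/\tau$, as (15) allows. Then $\gamma_{\ell+1}\le\gamma_\ell-1/(2\tau)$. Thus

$$\tau\ge1+\tfrac12\lfloor\ln S/\ln B\rfloor.$$

Since $R>2$, we have $B\le R^4$, and the claim follows.

b) Take $B=\lceil R\ln R\rceil$ and $s_i=\|u_i\|_1/2$, as (16) allows. Then $\gamma_{\ell+1}\le\frac12(1+(\ln R)^{-1/2})\gamma_\ell$. For $R$ large in terms of $\epsilon$, this gives

$$\tau\ge\Big(\frac2{1+(\ln R)^{-1/2}}\Big)^{\lfloor\ln S/\ln B\rfloor}\ge\tfrac12\,2^{(1-\epsilon)\mathcal L}.\qquad∎$$

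### 5.4 Proof of the Transfer Theorem and the Exact Exponent

Write $\gamma=1-1/p$ and $\Lambda=\Lambda_p(\beta)$. In analogy with (2),

$$(1-\Lambda)\,\mathbb E|Y_p|=\max_{\xi\ge0}\big(\mathbb E\min\{|Y_p|,\xi\}-\beta\xi\big). \tag{18}$$

We use two standard facts for $1<p<2$; see [P83] and [LT91, Chapters 5 and 9]. Let $\Gamma_j$ be the arrival times of a unit-rate Poisson process. Independently, let $V_j$ be i.i.d. uniform on $\{\pm\mathbf 1_1,\dots,\pm\mathbf 1_M\}$.

- The series $\sum_j\Gamma_j^{-1/p}V_j$ converges almost surely. Its coordinates are independent copies of $c_pM^{-1/p}Y_p$, where $c_p>0$ depends only on $p$.
- The sum $\sum_j\mathbb E|\Gamma_j^{-1/p}-j^{-1/p}|$ is finite.

**Lemma 5.5 (Stable Embedding with a Margin).** Let $1<p<2$ and $\kappa=(1-2\Lambda)/6>0$. If $K\le\beta M$ and $M\ge C_{p,\beta}M_0$, then there is $G\in\mathbb R^{M\times M_0}$ with

$$\kappa\|u\|_p\le\psi_K(Gu)\le\|Gu\|_1\le\|u\|_p\quad\text{for all }u.$$

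*Proof.* Let $G$ and $\tilde G$ have the columns $\sum_jj^{-1/p}V_{n,j}$ and $\sum_j\Gamma_{n,j}^{-1/p}V_{n,j}$, using independent copies for $n\in[M_0]$. The first series converges in $L^2$. Fix $u$ with $\|u\|_p=1$, and put $a=c_pM^\gamma\mathbb E|Y_p|$. Stability, (2) and (18) give

$$\mathbb E\|\tilde Gu\|_1=a,\qquad\mathbb E\psi_K(\tilde Gu)\ge(1-2\Lambda)a=6\kappa a.$$

For $C_{p,\beta}$ large enough, we also have $\mathbb E\|Gu-\tilde Gu\|_1\le C_p\|u\|_1\le C_pM_0^\gamma\le\kappa a$.

At most $t^{-p}$ of the coefficients $|u_n|j^{-1/p}$ are at least $t$. So the $i$-th largest is at most $i^{-1/p}$. Delete the $k=\lceil cM\rceil$ largest terms from $Gu$. This changes $Gu$ by at most $k^\gamma/\gamma\le\kappa a/3$ in $\ell_1$, for a small enough $c=c(p,\beta)$ and large $M$. The squares of the remaining coefficients sum to at most $C_pk^{2\gamma-1}$.

Apply McDiarmid's inequality to the partial sums of the remaining series and pass to the limit. For every $1$-Lipschitz function $f$ on $\ell_1^M$, we obtain

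$$\mathbb P\big(|f(Gu)-\mathbb Ef(Gu)|>\kappa a\big)\le2\exp(-c'M),\qquad c'=c'(p,\beta)>0.$$

Take a $\kappa$-net of the $\ell_p$ unit sphere with at most $(3/\kappa)^{M_0}$ points. With positive probability, $\|Gu\|_1\le(1+2\kappa)a$ and $\psi_K(Gu)\ge4\kappa a$ on the whole net. Then $\|G\|_{p\to1}\le(1+2\kappa)a/(1-\kappa)\le2a$. It follows that $\psi_K(Gu)\ge2\kappa a$ on the whole sphere. Divide $G$ by $2a$. ∎

*Proof of Theorem 3.8.* The vector $x^\#$ minimizes $\|A_0z-A_0x^\#\|$ over $z\ge0$. Hence (5) gives

$$\|x-x^\#\|_q\le C_1\sigma_S(x)+C_2\|A_0(x^\#-x)\|.$$

By (7), the last norm is at most $2C_3\sigma_K(e)$. For a), take the matrix of Theorem 3.2 with $N=S=M_0$, and apply Proposition 5.4 b) with $z=u_+$ and $x=u_-$. Part b) is Lemma 5.5. ∎

*Proof of Theorem 3.7.* a) Let $\theta=\epsilon/14$. There is a $(2S,D,\theta)$-lossless expander with $D\ge\ln(\mathrm eN/S)$ and $M_0\le C_\theta S\ln(\mathrm eN/S)$ right vertices [FR13, Chapter 13]. Its random walk matrix $A_0$ obeys (1), with constants at most $2+\epsilon$ and $11$.

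The columns of $A_0$ have $\ell_p$-norm $D^{-\gamma}$. With $G$ from Lemma 5.5, the matrix $A=D^\gamma GA_0$ is therefore normalized. Moreover,

$$\|u\|_1\le M_0^\gamma\|u\|_p\le\kappa^{-1}(C_\theta S)^\gamma\,\psi_K(D^\gamma Gu).$$

Now apply Theorem 3.8 with the $\ell_1$-norm and the matrix $D^\gamma G$.

b) Let $v_1,\dots,v_S$ be independent copies of $Y_p$, and set the other coordinates of $v$ to zero. Put $u=Av$ and $a=\mathbb E\|u\|_1$. Each $u_i$ is distributed as a multiple of $Y_p$. By (18) and $K\ge\beta M$,

$$\mathbb E\Phi_\xi(u)-K\xi\le(1-\Lambda)a\quad\text{for all }\xi\ge0. \tag{19}$$

Let $v'$ arise from $v$ by deleting the entries of modulus greater than $S^{1/p}$. The tail bound $\mathbb P(|Y_p|>t)\le C_pt^{-p}$ gives $\mathbb E\|v-v'\|_1=O_p(S^{1/p})$ and $\mathbb E\|v'\|_2^2=O_p(S^{2/p})$. If $f$ is $1$-Lipschitz on $\ell_1^M$, normalization and the Efron–Stein inequality give $\operatorname{Var}f(Av')\le\mathbb E\|v'\|_2^2$. Thus

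$$\mathbb E|f(u)-\mathbb Ef(u)|\le C'_pS^{1/p}.$$

Choose a positive integer $k$ with $\Lambda>1/2+3/k$, and put $\xi_j=ja/(kK)$ for $j\in[2k]$. For some realization, $\|u\|_1$ and all $\Phi_{\xi_j}(u)$ are within $\varrho=(2k+1)C'_pS^{1/p}$ of their means.

Suppose that $\varrho\le a/k$. Then $\|u\|_1\le2a$, so the $K$-th largest modulus $\xi$ of $u$ is at most $\xi_{2k}$. Take the least $j$ with $\xi_j\ge\xi$. By (2) and (19),

$$\sigma_K(u)\le\Phi_{\xi_j}(u)-K\xi_j+\frac ak\le\Big(1-\Lambda+\frac2k\Big)a<\Big(\frac12-\frac1k\Big)a<\frac12\|u\|_1.$$

This contradicts (16), so $a<k\varrho$. On the other hand, (15) gives $S\,\mathbb E|Y_p|\le\tau a$. Together these prove b).

c) The laws of $Y_p$ and the means $\mathbb E|Y_p|=\frac2\pi\Gamma(1-1/p)$ depend continuously on $p\in(1,2]$. Hence $\Lambda_p(\beta)$ is continuous in $p$ and $\beta$. As $p\downarrow1$, the mean diverges while the quantiles stay bounded, so $\Lambda_p(\beta)\to1$.

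For $p<p'$, the variable $Y_p$ has the law of $VY_{p'}$, where $V>0$ is independent of $Y_{p'}$ and non-constant [ST94, Proposition 1.3.1]. An event $\{|Y_{p'}|>t\}$ of probability $\beta$ carries the share $\Lambda_{p'}(\beta)$ of $\mathbb E|VY_{p'}|$. It is not a superlevel set of $|VY_{p'}|$, even up to null sets. Therefore $\Lambda_p(\beta)>\Lambda_{p'}(\beta)$.

Since $\Lambda_2(\beta)<1/2$ for $\beta<\beta_0$, the root $p(\beta)$ exists and is unique. Apply a) to each fixed $p\in(p(\beta),2)$ with a slightly larger $\beta$, and apply b) to each fixed $p\in(1,p(\beta))$ with a slightly smaller $\beta$. This gives the stated exponent. ∎
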